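# Piecewise linear gradient networks that succeed from almost every initial state solve exactly the problems in PLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational power of randomly initialized one-layer gradient networks with rational weights and piecewise linear activations, upward jumps being allowed. The class includes exact penalty networks and projected gradient flows for nonconvex quadratic programs with affine constraints. Suppose that the network is built, and its limit state decoded, in polynomial time. We prove that a search problem can be solved from almost every initial state if and only if it belongs to the class PLS of polynomial local search problems. No nondegeneracy condition or bound on the convergence time is assumed. In particular, such networks cannot solve an NP-hard problem with probability one unless NP = coNP. The proof introduces a short certificate that a set of positive measure is trapped arbitrarily near an equilibrium. Finding an equilibrium with this trapping property is PLS-complete for energies bounded below. For continuous activations the certificate is also necessary, and recognizing the property is NP-complete.

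*Keywords:* Recurrent neural network; Nonconvex optimization; Exact penalty function; Milnor attractor; Polynomial local search

## 1. Introduction

Consider the quadratic program

$$
\begin{array}{ll}\text{minimize}& f(x)=\tfrac12x^TQx+c^Tx\\ \text{subject to}& g_i(x)=a_i^Tx-b_i\le 0,\quad i=1,\dots,m,\end{array}\tag{1}
$$

where $x\in\mathbb R^n$ and $Q$ is symmetric, possibly indefinite. With $t_+=\max\{0,t\}$, define the energy

$$
E(x)=\underbrace{f(x)+\tfrac12\sum_i\beta_i\,(g_i(x))_+^2}_{F(x)}+\underbrace{\sum_i\alpha_i\,(g_i(x))_+}_{\psi(x)},\tag{2}
$$

where $\beta_i\in\mathbb R$, $\alpha_i\in[0,+\infty]$ and $\infty\cdot0=0$. The gradient of $F$ is Lipschitz with constant $\Lambda=\|Q\|+\sum_i|\beta_i|\|a_i\|^2$. We study the one-layer recurrent network

$$
\dot x(t)\in-\partial E(x(t))\tag{3}
$$

and its discretization

$$
x_{k+1}=\operatorname{prox}_{\tau\psi}\bigl(x_k-\tau\nabla F(x_k)\bigr),\qquad \tau>0,\quad \tau\Lambda<1.\tag{4}
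$$

For $\beta_i=0$ and $\alpha_i=1/\sigma$, (3) is the exact penalty network of Li, Yan, and Wang (2015) applied to (1). For $\beta_i=0$ and $\alpha_i=\infty$, (3) and (4) are the projected gradient flow and projected gradient descent. We call the network *continuous* if all $\alpha_i=0$, as in the circuit of Kennedy and Chua (1988).

Hopfield and Tank (1985) proposed to solve hard optimization problems by letting an analog network descend an energy. Li et al. (2015) remarked that neurodynamic methods appear to reach their limit at unimodal problems, and therefore aimed at Karush–Kuhn–Tucker (KKT) points. A designer, however, may add neurons, choose any encoding, wait arbitrarily long, and ignore a null set of initial states. Where does the limit lie when all of this is allowed?

Several neighboring questions have been answered. If every stable state of an efficiently constructed *discrete* Hopfield network solves an NP-hard problem, then NP = coNP (Bruck & Goodman, 1990). Finding a stable state of a discrete network is PLS-complete (Schäffer & Yannakakis, 1991). Success from *every* initial state requires all equilibria to be correct, and finding a KKT point of a quadratic program over a box is complete for the subclass CLS of PLS (Fearnley, Goldberg, Hollender, & Savani, 2025). From a *prescribed* initial state, symmetric analog networks can simulate polynomial space computations (Šíma & Orponen, 2003). For smooth energies, random initialization avoids strict saddles (Lee et al., 2019), and finding approximate second-order stationary points is PLS-complete (Kontogiannis et al., 2024).

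These results do not decide the case of *almost every* initial state. The argument of Bruck and Goodman needs a checkable proof that a state is one at which the network must be correct. The KKT conditions give no such proof, because a saddle may attract only a null set. Local minimality would suffice, but it is coNP-hard to check (Murty & Kabadi, 1987). Even finding a local minimizer of (1) is NP-hard (Ahmadi & Zhang, 2022). It was therefore conceivable that a degenerate network could solve an NP-hard problem with probability one.

We settle the question by a condition that lies between stationarity and local minimality, called a *stable chain*. The results are as follows.

1. An equilibrium with a stable chain traps an open set of states in each of its neighborhoods (Theorem 1). For continuous networks the converse holds, and almost every bounded trajectory converges to such an equilibrium (Theorem 2).
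2. For rational energies bounded below, finding an equilibrium with this trapping property is PLS-complete (Theorem 3).
3. The search problems solved almost surely by (3), or by (4), with polynomial time construction and decoding are exactly those in PLS (Theorem 4).
4. For continuous networks, recognizing the trapping property is NP-complete (Theorem 5).

Some ingredients have precedents. Lemma 1 is a version of the reduction lemma of polyhedral variational analysis (Dontchev & Rockafellar, 2014). Eigenvectors relative to a cone were studied by Seeger (1999). Lexicographic sign analysis is standard for conewise linear systems (Çamlıbel, Pang, & Shen, 2006). Langlois, Onwunta, and Darbon (2026) use expansions in terms of decreasing size to prove finite termination of a flow for convex quadratic programs. The finite time absorption in Theorem 1 uses the Lyapunov argument for exact penalty networks, as in Li et al. (2015).

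Section 2 collects definitions and known facts. Section 3 constructs chains, Section 4 relates them to the dynamics, and Section 5 proves the complexity results. Section 6 gives two examples, and Section 7 concludes.

## 2. Preliminaries

The following assumption is in force throughout.

**Assumption 1.** The polyhedron $\mathcal D=\{x:E(x)<\infty\}$ has nonempty interior.

For $x\in\mathcal D$, the set $\partial E(x)=\nabla F(x)+\partial\psi(x)$ consists of the vectors $\nabla F(x)+\sum_i\lambda_ia_i$ with real multipliers satisfying

$$
\lambda_i=0\ \text{ if } g_i(x)<0,\qquad 0\le\lambda_i\le\alpha_i\ \text{ if } g_i(x)=0,\qquad \lambda_i=\alpha_i\ \text{ if } g_i(x)>0 .
$$

Equivalently, $v\in\partial E(x)$ if and only if the one-sided directional derivative satisfies $DE(x;z)\ge v^Tz$ for all $z$. A point $\bar x$ is an *equilibrium* if $0\in\partial E(\bar x)$. We write $\Pi_L$ for the orthogonal projection onto a subspace $L$.

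**Proposition 1** (Brézis, 1973). *From each point of $\mathcal D$, (3) has a unique solution on $[0,\infty)$. Any two solutions satisfy $\|x(t)-\tilde x(t)\|\le e^{\Lambda t}\|x(0)-\tilde x(0)\|$.*

**Proposition 2** (Kurdyka, 1998). *A gradient trajectory of a $C^1$ semialgebraic function that stays in a compact subset of its open domain converges to a critical point.*

**Definition 1.** An equilibrium is *Milnor stable* if, for each of its neighborhoods $\mathcal B$, the initial states whose trajectories never leave $\mathcal B$ form a set of positive Lebesgue measure. The dynamics is (3) unless (4) is specified.

This is a local version of the attractor concept of Milnor (1985), close to the fragmentary asymptotic stability of Podvigina (2012).

**Proposition 3.** *In a continuous network, under (3) or (4), the initial states that converge to an equilibrium which is not Milnor stable form a null set.*

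**Proof.** Cover these equilibria by countably many open sets, each of which traps only a null set. A trajectory converging to one of them lies in one of those null sets at some integer time. The time-one map of (3) and the map (4) are bi-Lipschitz, so preimages of null sets are null. □

**Definition 2** (Johnson, Papadimitriou, & Yannakakis, 1988). A *local search problem* assigns to each instance a set of configurations of polynomial length, recognizable in polynomial time. Polynomial time algorithms provide an initial configuration, an integer cost, and a *move* that either stops or returns a configuration of smaller cost. A search problem is in PLS if it reduces in polynomial time to finding a stopping configuration of a local search problem.

**Proposition 4** (Schäffer & Yannakakis, 1991). *The following problem, local MAX-CUT, is PLS-complete: given a symmetric nonnegative integer matrix $W$ with zero diagonal, find $s\in\{-1,1\}^n$ with $s_i(Ws)_i\le0$ for all $i$.*

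**Definition 3.** A search problem is *solved almost surely* by (3), or by (4), if there are two polynomial time algorithms as follows. The first maps each instance to an energy (2) that is bounded below and whose finite coefficients are rational. The second, the decoder, takes the instance and a rational point. For each instance there must be an $\varepsilon>0$ such that, for almost every initial state in $\mathcal D$, the trajectory converges and every rational point within $\varepsilon$ of its limit is decoded to a solution.

No bound is imposed on $1/\varepsilon$ or on the convergence time. Below, "poly" denotes a polynomial in the bit size of the data.

**Proposition 5** (Basu, Pollack, & Roy, 2006; Beling, 2001). *Real eigenvalues of rational matrices can be represented exactly, compared and approximated in polynomial time. Distinct ones differ by at least $2^{-\mathrm{poly}}$. For one such eigenvalue $\mu$, arithmetic, sign tests, Gaussian elimination and linear programming over $\mathbb Q(\mu)$ take polynomial time. A nonzero element of $\mathbb Q(\mu)$ has absolute value between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.*

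We use the following consequence and call it *rounding*. Suppose that a vector over $\mathbb Q(\mu)$ satisfies given rational linear equations and strict rational inequalities of degree at most two. Then a rational vector satisfying the same conditions can be found in polynomial time, by approximating its coordinates in a rational basis of the solution space of the equations.

## 3. Tangent energies and chains

This section describes the energy near an equilibrium on a sequence of ever finer scales.

**Definition 4.** A *sign cone* is obtained by imposing, for each $i$, one of $a_i^Ty\le0$, $a_i^Ty\ge0$, $a_i^Ty=0$, or no condition. A *form* is given by a sign cone $C$ and disjoint sets $P,J\subseteq\{1,\dots,m\}$. Its value is $+\infty$ outside $C$, and on $C$ it is

$$
h(y)=\tfrac12y^TQ_Py+\tfrac12\sum_{i\in J}\beta_i(a_i^Ty)_+^2,\qquad Q_P=Q+\sum_{i\in P}\beta_ia_ia_i^T.\tag{5}
$$

The triple $(C,P,J)$ is regarded as part of the form, and is specified by $O(m)$ bits. A form is itself a function of type (2), built on the functions $\pm a_i^Ty$, although its domain may have empty interior. The graph of $\partial h$ is a cone.

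In the next lemma, take $P=\emptyset$ and $J=\{1,\dots,m\}$ when $\varphi=E$. When $\varphi$ is a form, read $g_i(x)$ as $a_i^Tx$.

**Lemma 1.** *Let $\varphi$ be $E$ or a form, and let $v\in\partial\varphi(x)$. Then*

$$
\hat C=\{z:D\varphi(x;z)=v^Tz\},\quad \hat P=P\cup\{i\in J:g_i(x)>0\},\quad \hat J=\{i\in J:g_i(x)=0\}
$$

*define a form $\varphi_{x,v}$ with the following properties.*

*(a) For $z\in\hat C$ and small $t\ge0$, $\ \varphi(x+tz)=\varphi(x)+t\,v^Tz+t^2\varphi_{x,v}(z)$.*

*(b) For $(z,w)$ near $(0,0)$, $\ v+w\in\partial\varphi(x+z)$ if and only if $w\in\partial\varphi_{x,v}(z)$.*

**Proof.** Write $\varphi=F+\psi$ as in (2), and let $\lambda$ be multipliers representing $v$. Let $q$ be the finite expression (5) with $\hat P,\hat J$. For small $z$,

$$
F(x+z)=F(x)+\nabla F(x)^Tz+q(z),\qquad \psi(x+z)=\psi(x)+(v-\nabla F(x))^Tz+p(z),\tag{6}
$$

where $p(z)=\sum[\alpha_i(a_i^Tz)_+-\lambda_ia_i^Tz]$, summed over the terms of $\psi$ whose argument vanishes at $x$. Each summand is nonnegative, and its zero set is given by a sign condition. So $\hat C=\{p=0\}$ is a sign cone, and (a) follows.

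Each summand is also at least a positive multiple of the violation of its sign condition. By the error bound of Hoffman (1952), $p\ge\gamma\operatorname{dist}(\cdot,\hat C)$ for some $\gamma>0$. Since $p$ is sublinear, $\xi\in\partial p(z)$ means that $\xi^Ty\le p(y)$ for all $y$, with equality at $y=z$.

Let $\|\xi\|<\gamma$. The inequality holds for all $y$ exactly when $\xi$ is in the polar cone of $\hat C$, because then $\xi^Ty\le\|\xi\|\operatorname{dist}(y,\hat C)$. In that case, equality at $z$ holds exactly when $z\in\hat C$ and $\xi^Tz=0$. Thus $\xi\in\partial p(z)$ if and only if $\xi$ is normal to $\hat C$ at $z$. Taking $\xi=w-\nabla q(z)$ proves (b). □

For a form $h$, let $H_h$ be the self-adjoint operator $\Pi_{\operatorname{span}C}\,Q_P$ on $\operatorname{span}C$, and put

$$
Z(h)=\{u\in C\cap(-C):a_i^Tu=0\text{ for all }i\in J\}.
$$

Let $U(h)$ be the largest $H_h$-invariant subspace of $Z(h)$. It consists of the $u\in\operatorname{span}C$ with $H_h^ku\in Z(h)$ for $0\le k<n$. For rational data it is therefore a rational subspace, computable in polynomial time. By (5), for $u\in U(h)$ and all $y$,

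$$
h(y+u)=h(y)+y^TH_hu+\tfrac12u^TH_hu,\qquad \partial h(y+u)=\partial h(y)+H_hu.\tag{7}
$$

**Lemma 2.** *Let $\mu d\in\partial h(d)$ and $\hat h=h_{d,\mu d}$. Then $2h(d)=\mu\|d\|^2$ and $U(h)+\mathbb Rd\subseteq U(\hat h)$. Moreover, $H_{\hat h}=H_h$ on $U(h)$, and $H_{\hat h}d=\mu d$.*

**Proof.** For $u\in U(h)$, (7) gives $Dh(d;\pm u)=\pm d^TH_hu\ge\pm\mu d^Tu$. Both inequalities are therefore equalities, so $\pm u\in\hat C$. Since $a_i^Tu=0$ for $i\in J$, we have $u\in Z(\hat h)$ and $Q_{\hat P}u=Q_Pu$. The inclusions $U(h)\subseteq\operatorname{span}\hat C\subseteq\operatorname{span}C$ now give $H_{\hat h}u=H_hu$.

Likewise, $Dh(d;\pm d)=\pm2h(d)\ge\pm\mu\|d\|^2$. Hence $2h(d)=\mu\|d\|^2$ and $\pm d\in\hat C$, so $d\in Z(\hat h)$. For $z\in\hat C$ we have $\mu d^Tz=Dh(d;z)=(Q_{\hat P}d)^Tz$, which gives $H_{\hat h}d=\mu d$. Thus $U(h)+\mathbb Rd$ is an $H_{\hat h}$-invariant subspace of $Z(\hat h)$. □

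**Definition 5.** Let $\bar x$ be an equilibrium. Put $h_0=E_{\bar x,0}$, $\mu_0=0$ and $U_{-1}=\{0\}$. Whenever $h_j$ is defined, put

$$
U_j=U(h_j),\qquad V_j=U_j\cap U_{j-1}^\perp,\qquad K_j=\operatorname{dom}h_j\cap U_j^\perp,\qquad R_j(y)=2h_j(y)/\|y\|^2 .
$$

A *chain* at $\bar x$ is a sequence $(\mu_j,d_j)_{j=1}^r$, with $r\ge0$, such that

$$
0\ne d_j\in K_{j-1},\qquad \mu_jd_j\in\partial h_{j-1}(d_j),\qquad h_j=(h_{j-1})_{d_j,\mu_jd_j}.
$$

It is *stable* if

(i) $0\le\mu_1\le\dots\le\mu_r$;

(ii) $R_j\ge\mu_j$ on $V_j\setminus\{0\}$ for $0\le j\le r$;

(iii) $K_r=\{0\}$.

By Lemma 2, $U_{j-1}\subseteq U_j$ and $d_j\in V_j$. Hence $\dim U_j\ge j$, and every chain has length at most $n$. The next lemma turns a failure at one scale into descent.

**Lemma 3.** *(a) Let $0\neq d\in K_{j-1}$ and $\mu=R_{j-1}(d)$. If $\mu d\notin\partial h_{j-1}(d)$, there is $z\perp U_{j-1}$ with $Dh_{j-1}(d;z)<\mu d^Tz$. For any such $z$ and small $t>0$, $d+tz\in K_{j-1}$ and $R_{j-1}(d+tz)<\mu$.*

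*(b) In a chain, let $z\in V_j\cup K_j$ be nonzero with $R_j(z)<\mu_j$, and let $t>0$ be small. If $j=0$, then $E(\bar x+tz)<E(\bar x)$. If $j\ge1$, then $d_j+tz\in K_{j-1}$ and $R_{j-1}(d_j+tz)<\mu_j$.*

**Proof.** (a) Some $z$ satisfies the strict inequality. By (7) and $d\perp U_{j-1}$, removing its component in $U_{j-1}$ changes neither side. The function $2h_{j-1}(d+tz)-\mu\|d+tz\|^2$ vanishes at $t=0$ and has negative right derivative there.

(b) The case $j=0$ is Lemma 1(a). For $j\ge1$, both $d_j$ and $z$ are orthogonal to $U_{j-1}$, and Lemma 1(a) gives

$$
2h_{j-1}(d_j+tz)-\mu_j\|d_j+tz\|^2=t^2\bigl(2h_j(z)-\mu_j\|z\|^2\bigr)<0.\qquad\square
$$

**Corollary 1.** *Every local minimizer of $E$ has a stable chain.*

**Proof.** While $K_{j-1}\ne\{0\}$, let $d_j$ minimize $R_{j-1}$ on $K_{j-1}\setminus\{0\}$, with value $\mu_j$. This extends the chain by Lemma 3(a). Conditions (i) and (ii) follow from Lemma 3(b). □

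## 4. Model analysis

**Theorem 1.** *Suppose that $\bar x$ has a stable chain. Under either (3) or (4), every neighborhood of $\bar x$ contains a nonempty open set of initial states whose trajectories remain in that neighborhood and converge. In particular, $\bar x$ is Milnor stable.*

**Proof.** Normalize $\|d_j\|=1$. By (iii), $\operatorname{dom}h_r$ is the subspace $L=U_r=V_0\oplus\dots\oplus V_r$. Let $H=H_{h_r}$. By Lemma 2, $H$ agrees with $H_{h_j}$ on $U_j$, preserves each $V_j$, and satisfies $Hd_j=\mu_jd_j$. By (ii), its eigenvalues on $V_j$ lie in $[\mu_j,\Lambda]$.

*Step 1: a region invariant under the linear dynamics.* Write $y\in L$ as $u_0+\dots+u_r$ with $u_j\in V_j$. Put $\epsilon_0=1$ and $\epsilon_j=d_j^Tu_j$ for $j\geq1$. For small $\delta>0$, let $\mathcal T$ be the set of points $\bar x+y$ such that

$$
\|u_0\|<\delta,\qquad 0<\epsilon_j<\delta\epsilon_{j-1},\qquad \|u_j-\epsilon_jd_j\|<\delta\epsilon_j\qquad(1\le j\le r).
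$$

This set is nonempty, convex, open in $\bar x+L$, and within $O(\delta)$ of $\bar x$.

The map $y\mapsto e^{-tH}y$ does not increase $\|u_0\|$. It multiplies $\epsilon_j$ by $e^{-t\mu_j}$, and $\|u_j-\epsilon_jd_j\|$ by at most that factor. By (i), it preserves $\mathcal T$. The same holds for $I-\tau H$, with factors $1-\tau\mu_j\in(0,1]$. All orbits of these two linear systems converge.

*Step 2: the network is linear on $\mathcal T$.* We claim that if $\delta$ is small, then for each $x=\bar x+y\in\mathcal T$ and all $w$ sufficiently small, depending on $x$,

$$
Hy+w\in\partial E(x)\iff w\in L^\perp.\tag{8}
$$

Put $y_j=u_j+\dots+u_r$ and $y_{r+1}=0$. By Lemma 1(b) and (7), the left side of (8) is equivalent to $Hy_1+w\in\partial h_0(y_1)$. For $j\ge1$ we have $y_j/\epsilon_j=d_j+O(\delta)$. Divide by $\epsilon_j$, apply Lemma 1(b) at $(d_j,\mu_jd_j)$, and multiply back. This gives

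$$
\begin{aligned}
Hy_j+w\in\partial h_{j-1}(y_j)&\iff H(y_j-\epsilon_jd_j)+w\in\partial h_j(y_j-\epsilon_jd_j)\\
&\iff Hy_{j+1}+w\in\partial h_j(y_{j+1}).
\end{aligned}
$$

The second equivalence is (7), applied to $u_j-\epsilon_jd_j\in U_j$. After $r$ steps the condition reads $w\in\partial h_r(0)=L^\perp$, which proves (8). Taking $w=0$ shows that $\bar x+e^{-tH}y$ is the solution of (3) from $x$.

*Step 3: nearby states reach $\mathcal T$ in finite time.* Fix $x=\bar x+y\in\mathcal T$. By (8), the convex set $\partial E(x)-Hy$ lies in $L^\perp$ and contains a ball of $L^\perp$ about the origin, of some radius $\gamma>0$. Its support function is the function $p$ in (6) for $v=Hy$. Writing $z^\perp=\Pi_{L^\perp}z$, we obtain

$$
\xi^Tz^\perp=p(z)\ge\gamma\|z^\perp\|\qquad\text{for all }\xi\in\partial p(z).
$$

Choose an open ball $\mathcal B$ about $x$ on which (6) holds, with radius $\rho\le\delta$, such that $\Lambda\rho\le\gamma/2$ and $\mathcal B\cap(\bar x+L)\subseteq\mathcal T$. A solution $x+z(t)$ in $\mathcal B$ satisfies

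$$
\dot z=-Hy-\bigl(\nabla F(x+z)-\nabla F(x)\bigr)-\xi,\qquad \xi\in\partial p(z).
$$

Hence $\frac{d}{dt}\|z^\perp\|\le-\gamma/2$ for almost all $t$ at which $z^\perp\ne0$.

By Proposition 1, there is $T>0$ such that all solutions starting in $\mathcal D$ sufficiently near $x$ remain in $\mathcal B$ on $[0,T]$. Those with $\|z(0)\|<\gamma T/2$ enter $\mathcal T$ by time $T$, and then stay there and converge. By Assumption 1 and convexity of $\mathcal D$, these initial states contain a nonempty open set. Since $\delta$ is arbitrarily small, the theorem holds for (3).

*Step 4: the iteration.* By (8), at each $x\in\mathcal T$ the vectors $a_i$ with $g_i(x)=0$ and $\alpha_i>0$ span $L^\perp$. So the signs of the $g_i$ with $\alpha_i>0$ are locally constant on $\mathcal T$, and hence constant. Thus $\partial\psi$ equals a fixed set $X$ on $\mathcal T$, whose affine hull is parallel to $L^\perp$.

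The set $\mathcal O=\mathcal T+\tau\operatorname{ri}X$ is open in $\mathbb R^n$, and $\operatorname{prox}_{\tau\psi}(x'+\tau\xi)=x'$ for $x'\in\mathcal T$, $\xi\in X$. For $x\in\mathcal T$, Step 1 and (8) give

$$
x-\tau\nabla F(x)=(x-\tau Hy)+\tau\bigl(Hy-\nabla F(x)\bigr)\in\mathcal O.
$$

Therefore (4) acts on $\mathcal T$ as $y\mapsto(I-\tau H)y$, and it maps a neighborhood of each point of $\mathcal T$ into $\mathcal T$. □

For continuous networks, stable chains account for all typical limits.

**Theorem 2.** *In a continuous network (3), an equilibrium is Milnor stable if and only if it has a stable chain. Outside a null set of initial states, every bounded trajectory converges to such an equilibrium.*

**Proof.** Sufficiency is Theorem 1. Let $\bar x$ be Milnor stable. All forms that arise are now finite, with Lipschitz gradients. We build a chain while maintaining the following property.

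$(*_j)$ The points of $U_{j-1}^\perp$ whose trajectories under $\dot y=-\nabla h_j(y)$ satisfy $\limsup_{t\to\infty}t^{-1}\log\|y(t)\|\le-\mu_j$ have positive measure in $U_{j-1}^\perp$.

Property $(*_0)$ holds because $\nabla E(\bar x+y)=\nabla h_0(y)$ for small $y$.

Assume $(*_j)$. By (7), the flow on $U_{j-1}^\perp=V_j\oplus U_j^\perp$ is a product of two flows, the first of which is linear. If that linear flow had an eigenvalue of $H_{h_j}$ below $\mu_j$, the set in $(*_j)$ would lie in a hyperplane. Thus (ii) holds at $j$. If $U_j^\perp=\{0\}$, the chain is complete. Otherwise, a set $Y\subseteq U_j^\perp\setminus\{0\}$ of positive measure satisfies the same decay estimate.

For a trajectory from $Y$, the unit vector $\omega=y/\|y\|$ satisfies

$$
\dot\omega=-\tfrac12\nabla R_j(\omega),\qquad \frac d{dt}\log\|y\|=-R_j(\omega).
$$

By Proposition 2, $\omega$ converges to a unit vector $d\in U_j^\perp$ with $\nabla h_j(d)=\mu d$. Then $t^{-1}\log\|y(t)\|\to-\mu$, so $\mu\ge\mu_j$. From some integer time $T$ on, $a_i^Ty(t)$ has the sign of $a_i^Td$ whenever the latter is nonzero. From then on, $y(t)$ is a trajectory of $\hat h=(h_j)_{d,\mu d}$.

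There are finitely many forms $\hat h$, and $\mu$ is an eigenvalue of $H_{\hat h}$. So $(\hat h,\mu,T)$ is constant on a non-null subset of $Y$. The time-$T$ image of this subset is also non-null, because the flow is bi-Lipschitz. Let $(\mu_{j+1},d_{j+1})$ be the pair $(\mu,d)$ of any point in the subset. Then $(*_{j+1})$ holds. The construction ends after at most $n$ steps with a stable chain.

The last assertion follows from Propositions 2 and 3. □

## 5. Complexity analysis

All data are now rational. Corollary 1 obtains a stable chain by global minimization at each scale. We show that local improvements suffice. The eigenvalues of a chain may jointly generate a field of exponential degree, so each computation will use only one of them.

We first describe finitely many candidates at each level, indexed by sign vectors $s\in\{-1,0,1\}^m$.

*Level $0$.* Let $s$ be the sign vector of $(g_i(x))_i$ for some $x\in\mathcal D$, and let $G_s$ be the closure of the set of points with this sign vector. On $G_s$, $E$ equals a quadratic function $q_s$. Call $s$ *admissible* if $q_s$ is bounded below on the affine hull of $G_s$ and its least-norm minimizer $x_s$ on that hull lies in $G_s$. The *value* of $s$ is $E(x_s)$.

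*Level $j\ge1$, given $h_{j-1}$.* Let $s$ be the sign vector of $(a_i^Ty)_i$ for some nonzero $y\in K_{j-1}$. Put

$$
T_s=\{y\perp U_{j-1}:a_i^Ty=0\text{ whenever }s_i=0\},\qquad G_s=\{y\in T_s:s_ia_i^Ty\ge0\text{ for all }i\}.
$$

Then $G_s\subseteq K_{j-1}$, and on $G_s$ the form $h_{j-1}$ equals $\frac12y^TQ_sy$, with $Q_s$ read from (5). Let $\mu_s$ be the least eigenvalue of $\Pi_{T_s}Q_s$ on $T_s$. Let $v_s$ be a corresponding eigenvector over $\mathbb Q(\mu_s)$, computed by a fixed algorithm. Call $s$ *admissible* if $v_s$ or $-v_s$ lies in $G_s$, and let $d_s$ be the first of these that does. The *value* of $s$ is $\mu_s=R_{j-1}(d_s)$.

**Lemma 4.** *Let $E$ be bounded below. The following can be found in polynomial time:*

*(a) given a rational $x\in\mathcal D$, an admissible sign vector at level $0$ of value at most $E(x)$;*

*(b) given a nonzero rational $y\in K_{j-1}$ and a rational $\theta>R_{j-1}(y)$, an admissible sign vector at level $j$ of value less than $\theta$.*

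**Proof.** Let $s$ be the sign vector of the current point. If it is admissible, return it; its value satisfies the required bound. Otherwise move as follows.

(a) If $q_s$ is bounded below on the affine hull, it is convex there. Move toward $x_s\notin G_s$ as far as the boundary of $G_s$. If it is unbounded below, compute a rational direction in that hull along which $q_s$ has negative curvature, or is affine with a fixed nonzero slope. Choose its sign so that $q_s$ decreases to $-\infty$ along the ray from $x$. Since $E$ is bounded below, the ray leaves $G_s$. Move to the exit point. In both cases $E$ does not increase.

(b) Put $B=Q_s-\theta I$. Then $y^TBy<0$, and hence $v_s^TBv_s<0$. Round $v_s$ to a rational $v\in T_s$ with $v^TBv<0$ and $\pm v\notin G_s$. Choose its sign so that $y^TBv\le0$. Then $(y+tv)^TB(y+tv)<0$ for all $t\ge0$. The ray leaves $G_s$, and its exit point is nonzero and has $R_{j-1}<\theta$. Move to that point.

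Each move adds a zero to the sign vector, so there are at most $m$ moves. To bound the bit size, use homogeneous integer coordinates. If $y$ is the current point, $v$ the target or direction, and $\ell$ the constraint first met, the new point is $|\ell(v)|y+|\ell(y)|v$. Up to sign, $v$ depends on the current point only through $s$. The bit size therefore grows by only an additive polynomial amount per move. □

**Theorem 3.** *For rational energies (2) that are bounded below, the problem of finding a rational equilibrium with a stable chain is in PLS. The problem of finding a rational Milnor stable equilibrium is PLS-complete. It is PLS-hard both for continuous networks and for quadratic programs over a box.*

**Proof.** *Configurations.* A configuration is a sequence $(s_0,\dots,s_k)$ in which $s_j$ is admissible at level $j$ and every entry except possibly the last is *stationary*. With $\bar x=x_{s_0}$ and $(\mu_j,d_j)=(\mu_{s_j},d_{s_j})$ for $j\geq1$, stationarity means

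$$
0\in\partial E(\bar x)\quad\text{for }j=0,\qquad \mu_jd_j\in\partial h_{j-1}(d_j)\quad\text{for }j\ge1.
$$

A stationary entry defines the form $h_j$ needed at the next level. As with chains, $k\le n$.

Whether a sign vector occurs is decided by rational linear programming, and admissibility by Proposition 5. Stationarity is a linear program over $\mathbb Q(\mu_j)$, whose multipliers determine $h_j$ as in Lemma 1. Only the $O(m)$ bits describing $h_j$ pass to the next level. Hence configurations are recognized in polynomial time. Lemma 4(a) supplies an initial one.

*Cost.* List the values of $s_0,\dots,s_k$, pad the list with $+\infty$ to length $n+1$, and order such lists lexicographically. By Proposition 5, there is a polynomially bounded $p$ such that all values have modulus below $2^p$ and distinct values differ by at least $2^{-p}$. Replace each value $\nu$ by $\lfloor2^p\nu\rfloor+2^{2p}$ and each $+\infty$ by $2^{2p+1}$. Reading the results as digits in base $2^{2p+2}$ gives an integer cost with the same order.

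*Move.* We first look for a defective level $j$, together with a direction $z$.

- If $s_k$ is not stationary, level $j=k$ is defective. Linear programming over $\mathbb Q(\mu_k)$ gives $z$ as in Lemma 3(a), or $z$ with $DE(\bar x;z)<0$ when $k=0$.
- Otherwise the configuration defines a chain. Level $j$ is defective if (ii) fails at $j$, or if $j<k$ and $\mu_{j+1}<\mu_j$. Take a least eigenvector on $V_j$ in the first case, and $d_{j+1}$ in the second. Choose a rational threshold between its eigenvalue and $\mu_j$, and round it, preserving its sign vector and its rational subspace $V_j$ or $U_j^\perp$. This gives a rational $z$ as in Lemma 3(b).

Suppose that level $j\ge1$ is defective. By Lemma 3, $y=d_j+tz$ lies in $K_{j-1}$ and has $R_{j-1}(y)<\mu_j$ for small $t>0$. A suitable rational $t$ is found by polynomially many halvings. Indeed, $2h_{j-1}(y)-\mu_j\|y\|^2$ is quadratic in $t$ on an initial interval of length at least $2^{-\mathrm{poly}}$, with coefficients of polynomial size in $\mathbb Q(\mu_j)$.

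Choose a rational $\theta$ between $R_{j-1}(y)$ and $\mu_j$, round $y$, and apply Lemma 4(b). This yields an admissible $s_j'$ of smaller value. If level $0$ is defective, apply Lemma 4(a) to $\bar x+tz$ in the same way. In both cases, move to $(s_0,\dots,s_{j-1},s_j')$.

If no level is defective and $K_k\ne\{0\}$, apply Lemma 4(b) to a nonzero rational vector of $K_k$ and append the result. This also lowers the cost. In the remaining case the move stops. Conditions (i)–(iii) then hold, so $\bar x$ has a stable chain. By Theorem 1 it is Milnor stable. This proves both membership assertions.

*Hardness for continuous networks.* Take an instance $W$ of local MAX-CUT, doubled so that its entries are even. Put $b=1+\|W\|_\infty$, $M=4b^2$, and

$$
E(x)=\tfrac12x^T(W-I)x+\tfrac M2\sum_i\bigl[(x_i-1)_+^2+(-x_i-1)_+^2\bigr].\tag{9}
$$

This energy is radially unbounded. An equilibrium $x$ satisfies $(W-I+M\Delta)x=M\Delta s$, where $s=\operatorname{sign}x$ and $\Delta$ is the diagonal indicator of $\{i:|x_i|>1\}$. The matrix is congruent to $I$ modulo $2$, and the right side is even. By Cramer's rule there are finitely many equilibria, and each coordinate is an even integer divided by an odd one. In particular $x_i\ne\pm1$, so the dynamics is affine near each equilibrium.

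If some $|x_i|<1$, the Hessian has a diagonal entry $-1$, and hence a negative eigenvalue. The trajectories that stay near $x$ then lie in a hyperplane. So $x$ is not Milnor stable, under either (3) or (4).

Otherwise let $e=\max_i(|x_i|-1)$. The equilibrium equation gives $Me\le b(1+e)$, so $be\le1/3$. It also gives $s_i((W-I)x)_i<0$, whence $s_i(Ws)_i<1+be<2$. Since $s_i(Ws)_i$ is even, it is at most $0$. Thus $s$ solves local MAX-CUT.

*Hardness over a box.* Let $E=\frac12x^T(W-I)x$ on $[-1,1]^n$. At an equilibrium vertex $s$ we have $s_i(Ws)_i\le1$, so again $s$ is a solution. At any other equilibrium $x$, the set $S=\{i:|x_i|<1\}$ is nonempty. The parity argument applied to $(W-I)_{SS}$ shows that the coordinates of $x$ have odd denominators. Hence $((W-I)x)_i\ne0$ for $i\notin S$. Near $x$, each such coordinate moves toward its bound at a speed bounded away from zero, and stays at the bound once it arrives.

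We claim that the states trapped near $x$ form a null set in every face through $x$. In the smallest face they lie in a hyperplane, as above. In a larger face, a trapped state reaches a facet through $x$ in finite time. By induction it therefore lies in the image of $\mathbb R\times(\text{a null subset of a facet})$ under the smooth backward flow of that face. This image is null. Hence $x$ is not Milnor stable. □

We can now prove the main result.

**Theorem 4.** *For a search problem, the following are equivalent:*

*(a) it is solved almost surely by networks (3);*

*(b) it is solved almost surely by iterations (4);*

*(c) it belongs to PLS.*

**Proof.** Assume (a) or (b). Given an instance, build its energy, and let $\bar x$ be the equilibrium of any stopping configuration in Theorem 3. It is rational and of polynomial size. By Theorem 1, a nonempty open set of initial states have limits within $\varepsilon$ of $\bar x$. At least one of these states avoids the exceptional null set of Definition 3. The decoder therefore returns a solution on input $\bar x$. This proves (c).

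Assume (c). Reduce the problem to local MAX-CUT and use (9). This energy is radially unbounded, has finitely many equilibria, and decreases along (3) and (4), with $x_{k+1}-x_k\to0$ in the latter case. So every trajectory converges to an equilibrium. By Proposition 3, almost every limit is Milnor stable. As shown above, such a limit has all $|x_i|>1$, and its signs solve local MAX-CUT. The sign decoder works with $\varepsilon=1/2$. □

**Corollary 2.** *Unless NP = coNP, no NP-hard search problem is solved almost surely by (3) or (4). This applies to finding a global minimizer of a quadratic function over a box, a shortest traveling salesman tour, or any approximate solution that is NP-hard to find.*

**Proof.** We use the argument of Johnson et al. (1988). A nondeterministic machine can answer each call to a problem in PLS by guessing a stopping configuration, checking it and decoding it. If the problem is NP-hard, satisfiability and its complement therefore both lie in NP. □

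A local minimizer must resist descent in every direction, whereas a Milnor stable point needs only one stable chain. This difference appears in the complexity of recognition.

**Theorem 5.** *Deciding whether a given rational equilibrium of a continuous network (3) with rational data is Milnor stable is NP-complete.*

**Proof.** *Membership.* By Theorem 2, it suffices to certify a stable chain. In a continuous network, $h_j$ is determined by $h_{j-1}$ and the signs of the numbers $a_i^Td_j$. Guess these signs, and guess $\mu_j$ among the eigenvalues of $H_{h_j}$. The existence of a nonzero $d_j\perp U_{j-1}$ with these signs and with $H_{h_j}d_j=\mu_jd_j$ is decided by linear programming over $\mathbb Q(\mu_j)$. Conditions (i)–(iii) are checked by Proposition 5.

*Hardness.* It is NP-complete to decide whether a graph has a maximal independent set of size at most $k$ (Garey & Johnson, 1979). Let the graph have $n$ vertices, at least one edge, and adjacency matrix $A$, and let $1\le k\le n$. Put

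$$
\theta=k+\tfrac12,\qquad B=\theta I-\mathbf 1\mathbf 1^T+2nA,\qquad b=4n^2\ge\|B\|,\qquad M=100b^3 .
$$

Consider the origin for the energy $E(x)=\frac12x^TBx+\frac M2\sum_i(-x_i)_+^2$. On the orthant $O_S=\{x_S\ge0,\ x_{S^c}\le0\}$ its matrix is $H_S=B+M\Delta_{S^c}$, where $\Delta_{S^c}$ is the diagonal indicator of $S^c$.

Let $S$ be nonempty and independent, and put $e=\mathbf 1_S/\sqrt{|S|}$. Let $d$ be a unit eigenvector for the least eigenvalue $\mu$ of $H_S$, with $d^Te\ge0$. Then $-b\le\mu\le e^TBe=\theta-|S|\le b$, and

$$
Md_{S^c}=((\mu I-B)d)_{S^c},\qquad (B_{SS}-\mu I)d_S=-B_{SS^c}d_{S^c}.\tag{10}
$$

The first equation gives $\|d_{S^c}\|\le2b/M$. On the orthogonal complement of $e$ in $\mathbb R^S$, the matrix $B_{SS}-\mu I$ is multiplication by $\theta-\mu\ge1$. By the second equation, the component of $d_S$ in that complement has norm at most $2b^2/M$. Hence $\|d-e\|\le4b^2/M=1/(25b)$. It follows, using (10) again, that

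$$
d_S>0,\qquad \mu\ge d^TBd\ge\theta-|S|-0.08,\qquad |Md_i+(Be)_i|\le0.08\quad(i\notin S).
$$

For $i\notin S$, we have $(Be)_i\ge1$ if $i$ has a neighbor in $S$, and $(Be)_i\le-1$ otherwise. So $d$ is interior to $O_S$ if $S$ is maximal, and neither $d$ nor $-d$ lies in $O_S$ if it is not.

If $S$ is maximal and $|S|\le k$, then $\mu>0$ and $(\mu,d)$ is a stable chain of length one.

Conversely, let the origin have a stable chain. Here $U_0=\{0\}$, so $r\ge1$. The last form has $J=\emptyset$, and so has matrix $H_S$ for some $S$. The rule for $\hat P$ and $\hat J$ in Lemma 1 shows that $d_1\in O_S$. By Lemma 2, (i) and (ii), $d_1$ is a least eigenvector of $H_S$, and $H_S\succeq0$.

For an edge $\{i,j\}$, the difference of the $i$th and $j$th unit vectors has Rayleigh quotient $\theta-2n<0$ for $B$. So $S$ is independent. Every nonzero vector in $O_\emptyset$ has quotient at least $\theta-n$ for $B$, and so is not a least eigenvector of $H_\emptyset=B+MI$. Hence $S\ne\emptyset$. Now $e^TH_Se\ge0$ gives $|S|\le k$, and $d_1\in O_S$ shows that $S$ is maximal. □

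**Remark 1.** For an indefinite $Q$, the exact penalty energy of Li et al. (2015) is not bounded below on $\mathbb R^n$. Corollary 2 still applies in the regime for which that network is designed. Suppose that the feasible set is a polytope with interior and that $\sigma$ is small enough to make it invariant. By uniqueness, the trajectories in it are those of (3) with $\alpha_i=\infty$. Success from almost every feasible initial state therefore already places the problem in PLS.

**Remark 2.** In Theorem 4, the implications (a)⇒(c) and (b)⇒(c) hold for every energy (2). The converses use continuous networks. We do not claim that networks with all $\beta_i=0$ solve every PLS problem almost surely.

## 6. Illustrative examples

**Example 1.** A network can fail although it has no spurious local minimizer, as Nouiehed, Lee, and Razaviyayn (2018) observed for projected gradient descent. Consider

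$$
f(x)=\tfrac12x_1^2+x_1x_2-\tfrac12x_2^2\quad\text{on }[0,1]^2 .
$$

The equilibria are $(0,1)$, which is the only local minimizer, and the origin. At the origin, $\mu_1=1$ and $d_1=(1,0)$ give $\operatorname{dom}h_1=\mathbb R\times\{0\}$, so this chain is stable. Indeed, every state with $x_2<(\sqrt2-1)x_1$ reaches the edge $x_2=0$ and slides to the origin. These states fill about $20.7\%$ of the square.

**Example 2.** To see the role of condition (i), take $\kappa>0$ and

$$
f(x)=\tfrac12(x_1^2+\kappa x_2^2-x_3^2)+x_3(x_1-x_2)\quad\text{on }[0,1]^3 .
$$

The origin has a chain with $d_1=(1,0,0)$, $\mu_1=1$, $d_2=(0,1,0)$ and $\mu_2=\kappa$. It satisfies (ii) and (iii). While a state slides on the face $x_3=0$, the multiplier of that face is $x_1(0)e^{-t}-x_2(0)e^{-\kappa t}$. For $\kappa\ge1$ it stays positive whenever $x_1(0)>x_2(0)$, in agreement with Theorem 1. For $\kappa<1$ it would become negative whenever $x_2(0)>0$, so the state leaves the face. The restriction of $f$ to the face is positive definite in both cases. What matters is the order of the decay rates.

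## 7. Conclusion

Piecewise linear gradient networks with rational weights, built and decoded in polynomial time, solve with probability one exactly the problems in PLS. Additional neurons, degenerate equilibria and unlimited running time do not raise this limit. The reason is that every such energy that is bounded below has an equilibrium whose trapping property can be certified by a stable chain, and a stable chain can be found by local search. The theorems do not cover networks that are allowed a positive probability of failure. Whether a comparable certificate exists for curved constraints, or for polynomial energies of higher degree, is left open.
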